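# On the Number of Function and Gradient Evaluations in Smooth Convex Programming: A Randomized Active Set Method That Is Nearly Optimal for Both

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Active set strategies try to avoid differentiating constraints that do not matter. We determine, up to logarithmic factors, how many gradients they can save in smooth convex programming, and we show that the saving need not be paid for with function values. Let a convex program have $m$ constraints, a known bound on its multipliers, and a domain of radius $R$. Let the pieces of its exact penalty function have $L$-Lipschitz gradients on the whole space, and let $\kappa=LR^2/\epsilon\ge1$. A randomized method is presented that always reaches accuracy $\epsilon$. It uses $\tilde O(m+\sqrt{m\kappa})$ gradients and, in expectation, $\tilde O(m\kappa^{1/3}+\sqrt{m\kappa})$ values of individual functions. Explicit convex subproblems are assumed to be solved exactly, and their cost is not counted. Among methods whose budgets and search regions are bounded independently of the dimension, both the number of gradients and the total number of evaluations are optimal up to logarithmic factors.

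## 1. Introduction

We study the convex program

$$\begin{aligned}&\text{minimize}&&f(x)\\&x\in X:&&g_j(x)\ge0,\quad j=1,\dots,m,\end{aligned}\tag{1}$$

where $f$ and all $-g_j$ are convex on $\mathbb R^n$ and have Lipschitz continuous gradients. The compact convex set $X$ is known explicitly and may include linear equations and bounds.

A sequential quadratic programming method ordinarily linearizes all constraints at every iterate. Schittkowski [15] proposed to differentiate only those that appear active, and to combine fresh values of the others with old gradients. He proved global convergence under boundedness assumptions and referred to numerical tests showing considerable savings. His work raises two questions. How many gradients can any such strategy save? And how many function values are needed to decide which gradients to compute?

We answer both for problem (1). One *evaluation* yields either the values or the gradients of $f$ and of one $g_j$ at one point. Let $L$ be the smoothness constant of the pieces of an exact penalty function, which presupposes a bound on the multipliers. Let $R$ be the radius of $X$, $\epsilon$ the accuracy, and $\kappa=LR^2/\epsilon\ge1$. Precise definitions are given in Section 2. The symbol $\tilde O$ hides powers of $\log(2m\kappa)$ only.

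1. A randomized active set method solves (1) with $\tilde O(m+\sqrt{m\kappa})$ gradients. For $m\ge\kappa$, the average constraint is differentiated only a polylogarithmic number of times in the entire run.
2. The same run needs an expected number of $\tilde O(m\kappa^{1/3}+\sqrt{m\kappa})$ function values. Neither bound depends on $n$ or on the size of the gradients.
3. In high dimension, every method with a bounded search region needs $\Omega(m+\sqrt{m\kappa})$ gradients, however large its dimension-independent budget of values may be. It also needs $\Omega(m\kappa^{1/3})$ evaluations in total. Hence the two counts do not have to be traded against each other. One method is nearly optimal whatever a gradient costs, provided that it costs at least as much as a value.
4. Randomization is needed for this combination. For $m\ge2$, a deterministic method requires $\Omega(m\sqrt\kappa)$ evaluations in high dimension.

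The classical bound is $O(m\sqrt\kappa)$ for both counts, see Nesterov [13, Section 2.3] and also Zhang and Lan [18]. The closest earlier work is that of Carmon, Jambulapati, Jin and Sidford [4]. For an oracle that returns a value and a gradient together, they prove the lower bound $\Omega(m\kappa^{1/3}+\sqrt{m\kappa})$ and point out the gap to the classical bound. Points 1 and 2 meet their lower bound, and they show that its first term can consist of function values alone. The algorithms of [2,3,4] have costs that grow polynomially with a Lipschitz constant of the functions themselves. In that setting, values and subgradients are counted separately in [4,7]. With a weaker oracle and under quadratic growth, Lin and Zhang [10] obtain a bound proportional to $m$ times the square root of the condition number.

The order in Point 1 is known to be optimal for minimizing an average of $m$ functions, cf. [1,17]. In (1) the weights are unknown multipliers, and a single overlooked constraint can spoil the solution. The upper bounds are the main contribution of this paper. The lower bounds adapt constructions from [4,17], with the addition that function values may be free.

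Section 2 introduces the merit function and the subproblem. The algorithm is stated in Section 3 and analysed in Section 4. Section 5 contains the lower bounds, and Section 6 discusses extensions and limitations.

## 2. Basic concepts

Let (1) be feasible with optimal value $f^*$. We assume that there is a multiplier $u^*\ge0$ with $f-\sum_ju_j^*g_j\ge f^*$ on $X$, and that some $r\ge1+\sum_ju_j^*$ is known. The exact penalty function

$$F=\max(f,\;f-rg_1,\dots,f-rg_m)$$

satisfies $\min_XF=f^*$, $F\ge f$, and $F\ge f^*+\max(0,-g_1,\dots,-g_m)$ on $X$. Thus $F(x)\le\min_XF+\epsilon$ implies $f(x)\le f^*+\epsilon$ and $g_j(x)\ge-\epsilon$ for all $j$. Writing $m$ instead of $m+1$, which does not affect our bounds, it suffices to treat

$$\text{minimize }F(x)=\max_{1\le j\le m}f_j(x),\qquad x\in X.\tag{2}$$

Throughout the paper, each $f_j$ is convex on $\mathbb R^n$ with an $L$-Lipschitz gradient in the Euclidean norm. The set $X$ lies in the closed ball $B(x_0,R)$ around a given $x_0\in X$. We put $\mathbf f=(f_1,\dots,f_m)^T$ and

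$$\kappa=LR^2/\epsilon\ge1,\qquad Q=10^6m\kappa^2,\qquad\Lambda=\ln\big(m(1+Q)\big).\tag{3}$$

Let $U$ be the set of probability vectors in $\mathbb R^m$. For $\eta>0$ the maximum is replaced by

$$h_\eta(v)=\max_{u\in U}\big(u^Tv+\eta S(u)\big),\qquad S(u)=-\sum_ju_j\ln u_j+\frac1m\sum_j\ln(1+Qmu_j).\tag{4}$$

The function $h_\eta$ is convex and nondecreasing in each argument. The maximizer is unique and positive, and it equals $\nabla h_\eta(v)$. Since $0\le S\le\Lambda$, we have for $\eta'\ge\eta$

$$0\le h_\eta(v)-\max_jv_j\le\eta\Lambda,\qquad0\le h_{\eta'}(v)-h_\eta(v)\le(\eta'-\eta)\Lambda.\tag{5}$$

The entropy term limits the effect of small errors in a few functions. The logarithmic term keeps the multipliers of inactive functions from becoming exponentially small, in the spirit of analytic center methods [12]. With a multiplier $u$ we associate the weights

$$w_j=\frac{u_j}{1+mu_j}.\tag{6}$$

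**(2.1) Lemma:** *Let $u=\nabla h_\eta(v)$ and let $e\in\mathbb R^m$, $e\ge0$.*

*a) $h_\eta(v+e)\le h_\eta(v)+\eta\sum_ju_j(\exp(e_j/\eta)-1)$.*

*b) If $w_je_j\le\eta/(4m)$ and $e_j\le Q\eta/4$ for all $j$, then*

$$h_\eta(v+e)\le h_\eta(v)+2u^Te+\frac2Q\max_je_j.$$

**Proof:** Let $\xi=1/(Qm)$. For $s\ge0$ put $\vartheta=(s+\xi)/(u_j+\xi)$ and

$$H_j(s)=s\ln(s/u_j)-s+u_j\ge0,\qquad I_j(s)=\vartheta-1-\ln\vartheta\ge0.$$

Expanding $S$ around the maximizer $u$ gives, for every $u'\in U$,

$$u'^Tv+\eta S(u')\le h_\eta(v)-\eta\sum_j\big(H_j(u'_j)+I_j(u'_j)/m\big).$$

Therefore

$$h_\eta(v+e)-h_\eta(v)\le\sum_j\sup_{s\ge0}\big(se_j-\eta H_j(s)-\eta I_j(s)/m\big).$$

If $I_j$ is dropped, the supremum equals $\eta u_j(\exp(e_j/\eta)-1)$. This proves a).

For b), suppose first that $mu_j\ge1$. Then $e_j\le\eta/2$, and the last expression is at most $2u_je_j$. If $mu_j<1$, then $u_je_j\le\eta/(2m)$, so that $\theta=m(u_j+\xi)e_j/\eta\le3/4$. We drop $H_j$ and use $se_j\le\eta\theta\vartheta/m$. The supremum is then at most

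$$-\frac\eta m\ln(1-\theta)\le\frac{2\eta\theta}m=2(u_j+\xi)e_j.$$

Summation over $j$ gives b). ∎

Now let $C\subseteq B(y,\rho)$ be nonempty, compact and convex, and let $\lambda\ge L/m$. A *model* $\hat f_j$ is a maximum of finitely many affine minorants of $f_j$. The merit function and its model are

$$\Phi(x)=h_\eta(\mathbf f(x))+\tfrac\lambda2\|x-y\|^2,\qquad M(x)=h_\eta(\hat{\mathbf f}(x))+\tfrac\lambda2\|x-y\|^2.\tag{7}$$

The *subproblem* is to minimize $M$ over $C$, which requires no evaluations. We denote its solution by $z$, its optimal value by $D$, and its multiplier by $u=\nabla h_\eta(\hat{\mathbf f}(z))$.

The optimality conditions provide affine functions $\ell_j\le\hat f_j$ with $\ell_j(z)=\hat f_j(z)$ such that $z$ minimizes $\sum_ju_j\ell_j(x)+\frac\lambda2\|x-y\|^2$ over $C$. Hence, for $x\in C$,

$$D+\tfrac\lambda2\|x-z\|^2\le\sum_ju_j\ell_j(x)+\eta S(u)+\tfrac\lambda2\|x-y\|^2\le M(x)\le\Phi(x).\tag{8}$$

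Let $\ell'$ be the tangent of $f_j$ at any point, and put $d=\nabla\ell'-\nabla\ell_j$. To *update* $\hat f_j$ with $\ell'$ means to replace it by $\max(\hat f_j,\ell^+)$, where

$$\ell^+=(1-\beta)\ell_j+\beta\ell'+\frac{\beta(1-\beta)}{2L}\|d\|^2,\qquad\beta=\frac1{1+mu_j}.\tag{9}$$

The following estimate is a variant of the dual coordinate ascent argument of Shalev-Shwartz and Zhang [16]. The tangent need not be taken at $z$.

**(2.2) Lemma:** *We have $\ell^+\le f_j$, and the update increases $D$ by at least $w_j(\ell'(z)-\hat f_j(z))$.*

**Proof:** If $\ell\le f_j$ is affine, then $f_j-\ell$ is nonnegative with an $L$-Lipschitz gradient. Consequently

$$f_j(x)-\ell(x)\ge\|\nabla f_j(x)-\nabla\ell\|^2/(2L).$$

Apply this to $\ell_j$ and $\ell'$, and use $(1-\beta)\|a\|^2+\beta\|b\|^2\ge\beta(1-\beta)\|a-b\|^2$. This gives $\ell^+\le f_j$.

Next, $u_j\beta=w_j$ and $1-\beta=mw_j$. We insert the old multiplier into (4). By (8), the new model objective at $x\in C$ is at least

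$$D+w_j\big(\ell'(z)-\hat f_j(z)\big)+\Big[\tfrac\lambda2\|x-z\|^2+w_jd^T(x-z)+\tfrac m{2L}w_j^2\|d\|^2\Big].$$

The bracket is nonnegative because $\lambda\ge L/m$. ∎

As in [15], fresh values will be combined with old gradients. The resulting linearization can be very inaccurate. However, its first order error disappears if one steps halfway back to the point where the gradient was computed.

**(2.3) Lemma:** *For all $\tilde x,x,q\in\mathbb R^n$,*

$$2f_j\Big(\frac{\tilde x+x}2\Big)\le f_j(\tilde x)+\big[f_j(q)+\nabla f_j(\tilde x)^T(x-q)\big]+\frac L2\|x-q\|^2.$$

**Proof:** By convexity, the left side is at most $f_j(q)+f_j(\tilde x+x-q)$. Expand the second term around $\tilde x$. ∎

## 3. The algorithm

Put $A_k=k(k+1)/2$ and fix the constants

$$\eta=\frac\epsilon{2\Lambda},\qquad K=\Big\lceil\sqrt{8\kappa/m}\Big\rceil,\qquad\delta=\frac{LR^2}{mK^3},\qquad\rho_0=\sqrt{2m\delta/L}=\sqrt2\,RK^{-3/2}.\tag{10}$$

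The outer iteration is an accelerated proximal point method, cf. [8,9,11], combined with a search for the length of the step.

**(3.1) Algorithm:**

Let $s_0=x_0$. For $k=1,\dots,K$ perform the following steps, and finally return $x_K$.

1) Set $\alpha_k=2/(k+1)$, $\lambda=(1+1/k)L/m$, $\rho=\rho_0$, and
$$y=y_k=(1-\alpha_k)x_{k-1}+\alpha_ks_{k-1},\qquad X_k=(1-\alpha_k)x_{k-1}+\alpha_kX.$$

2) Let $C=X_k\cap B(y,\rho)$. Initialize each model as the tangent of $f_j$ at $y$. Solve the subproblem and set $\tilde x=z$.

3) As long as the *gap* $G=\Phi(\tilde x)-D$ exceeds $\delta$, improve $\tilde x$ and the models by a sweep (3.2) and solve the subproblem again.

4) If $\|z-y\|=\rho$, double $\rho$ and go to 2). Otherwise set $x_k=\tilde x$ and $\rho_k=\rho$, and define $s_k\in X$ by $z=(1-\alpha_k)x_{k-1}+\alpha_ks_k$.

The new part of the method is the sweep.

**(3.2) Algorithm (sweep):**

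0) Start: Set
$$\eta'=\eta+\frac G{16\Lambda},\quad\lambda'=\lambda+\frac G{8\rho^2},\quad\tau=\frac G{64m\Lambda},\quad N=\Big\lceil\Big(\frac{32\Lambda L\rho^2}\eta\Big)^{1/3}\Big\rceil,\quad\sigma=\frac\rho{\sqrt N}.\tag{11}$$
During the sweep, $z,u,w$ refer to the subproblem with parameters $\eta',\lambda'$. It is solved again after each update. Compute $a_j=\nabla f_j(\tilde x)$ for all $j$ and $\tilde u=\nabla h_{\eta'}(\mathbf f(\tilde x))$. Put $p_j=\frac12(\tilde u_j+1/m)$ and $q_j=\tilde x$.

The sweep consists of rounds $t=1,\dots,N$. In round $t$ define

$$\psi_j(x)=\frac1t\Big[A_tf_j\Big(\frac{A_{t-1}q_j+tx}{A_t}\Big)-A_{t-1}f_j(q_j)\Big],\qquad e_j=\psi_j(z)-\hat f_j(z).\tag{12}$$

An index is called *active* if $w_je_j\ge\tau$. To *refresh* $j$ means to update $\hat f_j$ with the tangent at $(A_{t-1}q_j+tz)/A_t$. Further let

$$\chi_t=\frac{2L\sigma^2}t,\qquad\pi_j=\frac13\Big(u_j+\frac1m+\frac{p_j}{\sum_ip_i}\Big),\qquad\Gamma=\sum_{j\text{ active}}\pi_jw_je_j.\tag{13}$$

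A round proceeds as follows.

1) Set $c=z$. For all $j$, set $c_j=c$ and evaluate $\psi_j(c_j)$.

2) If $\|z-c\|>\sigma$, go to 1).

3) If no $j$ satisfies
$$\psi_j(c_j)+a_j^T(z-c_j)>\hat f_j(z)+\tau/w_j+\chi_t,\tag{14}$$
go to 4). Otherwise choose such a $j$ and compute $e_j$. If $j$ is active, refresh it. If not, set $c_j=2z-c$ and evaluate $\psi_j(c_j)$. Go to 2).

4) With probability $1/m$, compute all $e_j$ and, if $\Gamma\le\tau/(3N)$, go to 6).

5) Draw $j$ according to $\pi$ and compute $e_j$. If $j$ is active, refresh it. Go to 2).

6) Set $z_t=z$ and $B_t=\{j:w_je_j>\eta'/(4m)\}$. For $j\in B_t$, set $z_{t,j}=c_j$ and double $p_j$. For the other indices set $z_{t,j}=z$. Replace each $q_j$ by $(A_{t-1}q_j+tz_{t,j})/A_t$. This ends the round.

After round $N$, return the models and the point

$$\tilde x^+=\tfrac12(\tilde x+\bar z),\qquad\bar z=\sum_{t=1}^N\frac t{A_N}z_t.\tag{15}$$

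Some remarks may clarify the construction. A value of $\psi_j$ costs one function evaluation, since $f_j(q_j)$ is already known. After Step 0), gradients are computed only for active indices.

The functions are not evaluated at $z$ but at running averages, an idea taken from [6,14]. The averages move so slowly that $O(N)$ passes through all functions suffice. Between two passes, Step 3) watches the indices by means of the old gradients $a_j$.

A round may end with some large errors $e_j$ unrepaired. The functions concerned then follow a private substitute $c_j$ for $z$. Doubling their weights, as in Clarkson's algorithm [5], ensures that this happens only logarithmically often to each function. Lemma (2.3) then removes the private deviations.

## 4. Global convergence analysis

We first collect some elementary facts. A radius is doubled only if it is at most $2R$, so that $\rho\le4R$ always. Each model contains the tangent at $y$, and hence

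$$0\le f_j-\hat f_j\le L\rho^2/2\le8LR^2\quad\text{on }C.\tag{16}$$

From (3) and (10) we get $13<\Lambda\le15m\kappa$ and $K\le4\sqrt\kappa$. It follows that

$$8LR^2\le Q\min(\eta/4,\;\delta/100).\tag{17}$$

Within a sweep, let $\Phi',M',D'$ belong to the parameters $\eta',\lambda'$. By (5) and (11),

$$0\le\Phi'-\Phi\le G/8,\qquad0\le M'-M\le G/8\quad\text{on }C,\qquad\tau\le\eta'/(4m).\tag{18}$$

The models only grow, so $D'$ is nondecreasing. Throughout the sweep,

$$0\le\Phi'(\tilde x)-D'\le9G/8.\tag{19}$$

Let $\ell'$ be the tangent of $f_j$ at $x=(A_{t-1}q_j+tz)/A_t$. Then $t\ell'(z)=A_tf_j(x)-A_{t-1}\ell'(q_j)$, and therefore

$$\psi_j(z)\le\ell'(z)\le f_j(z).\tag{20}$$

By Lemma (2.2), refreshing $j$ raises $D'$ by at least $w_je_j$. By (16) and (20), $e_j\le8LR^2$.

All constants hidden in $O(\cdot)$ below are absolute.

**(4.1) Lemma:** *A sweep terminates with probability one. It uses at most $m+72m\Lambda$ gradients and, in expectation, $O(m\Lambda N)$ function values.*

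**Proof:** Every refresh raises $D'$ by at least $\tau$. By (19) there are at most $9G/(8\tau)=72m\Lambda$ refreshes. This proves the bound on the gradients.

Suppose that Step 2) leads back to Step 1). We apply (8) to the subproblem that was solved by $c$, and recall that the models only grow. Since that time, $D'$ has risen by at least $\lambda'\sigma^2/2\ge G/(16N)$. This can happen at most $18N$ times, so Step 1) is executed at most $19N$ times.

Next we count the cases in which (14) holds but $j$ turns out to be inactive. Fix $j$ and one execution of Step 1), and let $E(x)=\psi_j(x)-a_j^Tx$. Inactivity and (14) give

$$E(z)<E(c_j)-\chi_t.$$

The gradient of $E$ is Lipschitz continuous with constant $Lt/A_t\le2L/t$, and $\|z-c\|\le\sigma$. Hence $E(2z-c)\le2E(z)-E(c)+\chi_t$, and

$$E(c)-E(2z-c)>2\big(E(c)-E(c_j)\big)+\chi_t.$$

After $i$ replacements of $c_j$ we therefore have $E(c)-E(c_j)\ge(2^i-1)\chi_t$.

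On the other hand, $\|c_j-c\|\le2\sigma$, and all points $c_j$ and $q_j$ lie in $B(y,2\rho)$. The vector $\nabla E(c)$ is the difference of the gradients of $f_j$ at a point of this ball and at $\tilde x$, so its norm is at most $3L\rho$. By convexity,

$$E(c)-E(c_j)\le6L\rho\sigma\le3N^{3/2}\chi_t.$$

Thus $i=O(\log(2N))=O(\Lambda)$. Together with the bound on the refreshes, this shows that Steps 1) and 3) use $O(m\Lambda N)$ values.

It remains to count the visits to Step 4). A visit with $\Gamma>\tau/(3N)$ is followed by Step 5), where the conditional expectation of the increase of $D'$ is at least $\Gamma$. By (19), the expected number of such visits is at most $216m\Lambda N$. Any other visit ends the round with probability $1/m$, so the expected number of those is at most $mN$. A visit, including Step 5), costs at most two values in expectation. ∎

The next theorem is the central estimate. It holds for every outcome of the random choices for which the sweep terminates.

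**(4.2) Theorem:** *A sweep started with gap $G>\delta$ ends with a gap of at most $\frac34G$.*

**Proof:** Consider the end of round $t$. Define $\bar e_j=\tau/w_j$ for $j\in B_t$ and $\bar e_j=\max(e_j,0)$ otherwise, and let $v^t=\hat{\mathbf f}(z_t)+\bar e$. No index satisfies (14) at this moment. Hence

$$\psi_j(z_{t,j})+a_j^T(z_t-z_{t,j})\le v_j^t+\begin{cases}\chi_t,&j\in B_t,\\0,&\text{otherwise.}\end{cases}\tag{21}$$

We have $w_j\bar e_j\le\eta'/(4m)$ and $0\le\bar e_j\le\max(e_j,0)\le8LR^2$. Moreover $u_j=(1+mu_j)w_j$, $\sum_j(1+mu_j)=2m$, and $1+mu_j\le3m\pi_j$. Separating inactive from active indices gives

$$u^T\bar e\le2m\tau+3m\Gamma\le3m\tau.$$

Let $D'_+$ be the value of $D'$ at the end of the sweep. Lemma (2.1b) and (17) yield

$$h_{\eta'}(v^t)+\tfrac{\lambda'}2\|z_t-y\|^2\le D'_++6m\tau+G/50.\tag{22}$$

Now we bound the number $n_j$ of rounds with $j\in B_t$. Every index in $B_t$ is active. Before the doubling in Step 6), definition (13) therefore gives

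$$\frac{\sum_{j\in B_t}p_j}{\sum_jp_j}\le\frac{12m\Gamma}{\eta'}\le\frac{4m\tau}{N\eta'}.$$

The sum of the $p_j$ is initially one, and $4m\tau/\eta'\le1$. Its final value $W$ thus satisfies

$$W=\sum_j\tfrac12(\tilde u_j+1/m)2^{n_j}\le\exp(4m\tau/\eta')\le1+8m\tau/\eta'\le3.$$

We conclude that

$$n_j\le\log_2(6m)\le\Lambda,\qquad\eta'\sum_j\tilde u_j(2^{n_j}-1)\le2\eta'(W-1)\le16m\tau.\tag{23}$$

At the end of the sweep, $q_j=\sum_ttz_{t,j}/A_N$. By (12), the terms $t\psi_j(z_{t,j})$ of the successive rounds telescope to $A_Nf_j(q_j)$. Put $\bar v=\sum_ttv^t/A_N$. Averaging (21) gives

$$f_j(q_j)+a_j^T(\bar z-q_j)\le\bar v_j+4n_jL\rho^2/N^3.$$

Since $\|z_{t,j}-z_t\|\le3\sigma$ for $j\in B_t$, we also have $\|\bar z-q_j\|\le6n_j\sigma/N$. Lemma (2.3) now shows that, componentwise,

$$2\mathbf f(\tilde x^+)\le\bar v+\mathbf f(\tilde x)+b,\qquad b_j=22n_j^2L\rho^2/N^3.\tag{24}$$

By (11) and (23), $b_j\le\frac{22}{32}n_j\eta\le n_j\eta'\ln2$. We charge this error to $\mathbf f(\tilde x)$, whose multiplier $\tilde u$ entered the initial weights. Lemma (2.1a) and (23) give

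$$h_{\eta'}(\mathbf f(\tilde x)+b)\le h_{\eta'}(\mathbf f(\tilde x))+16m\tau.\tag{25}$$

Monotonicity and convexity, together with (22), (24) and (25), imply

$$2\Phi'(\tilde x^+)\le D'_++\Phi'(\tilde x)+22m\tau+G/50\le D'_++\Phi'(\tilde x)+G/8.$$

By (19), $\Phi'(\tilde x^+)-D'_+\le5G/8$. The return to the parameters $\eta,\lambda$ adds at most $G/8$ to the gap, cf. (18). ∎

The gap after Step 2) of Algorithm (3.1) is at most $8LR^2=8mK^3\delta$ by (16). This gives the following consequence.

**(4.3) Corollary:** *For each radius, Step 3) of Algorithm (3.1) performs $O(\Lambda)$ sweeps.*

We can now prove the main result.

**(4.4) Theorem:** *Let $f_1,\dots,f_m$ be convex with $L$-Lipschitz gradients on $\mathbb R^n$. Let $X\subseteq B(x_0,R)$ be compact and convex with $x_0\in X$, and let $\kappa=LR^2/\epsilon\ge1$. If the subproblems are solved exactly, then Algorithm (3.1) terminates with probability one, and*

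*a) $x_K\in X$ and $F(x_K)\le\min_XF+\epsilon$;*

*b) every run uses $O\big(\Lambda^3(m+\sqrt{m\kappa})\big)$ gradients;*

*c) the expected number of function values is $O\big(\Lambda^4(m\kappa^{1/3}+\sqrt{m\kappa})\big)$.*

*Here $\Lambda=O(\log(2m\kappa))$, and all evaluations take place in $B(x_0,9R)$.*

**Proof:** Each iteration tries $O(\Lambda)$ radii, since $\rho_0\le\rho\le4R$. Termination and b) follow from Lemma (4.1), Corollary (4.3), and $mK=O(m+\sqrt{m\kappa})$. All evaluation points lie in balls $B(y,2\rho)\subseteq B(x_0,9R)$.

At the end of iteration $k$ the ball constraint is inactive, so $z$ minimizes $M$ on all of $X_k$. Since $M\le\Phi$ is strongly convex and the gap is at most $\delta$,

$$\Phi(x_k)+\tfrac\lambda2\|x-z\|^2\le\Phi(x)+\delta\qquad\text{for all }x\in X_k.\tag{26}$$

Let $x^*$ minimize the convex function $F_\eta=h_\eta\circ\mathbf f$ on $X$, and let $\Delta_k=F_\eta(x_k)-F_\eta(x^*)\ge0$. Insert $x=(1-\alpha_k)x_{k-1}+\alpha_kx^*$ into (26) and multiply by $A_k$. Because $A_k(1-\alpha_k)=A_{k-1}$ and $A_k\alpha_k^2\lambda=2L/m$, we obtain

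$$A_k\Delta_k+\frac Lm\Big(\frac{\|x_k-y_k\|^2}{\alpha_k^2}+\|x^*-s_k\|^2\Big)\le A_{k-1}\Delta_{k-1}+\frac Lm\|x^*-s_{k-1}\|^2+A_k\delta.$$

Summation, with $\sum_{k\le K}A_k\le K^3$, leads to

$$A_K\Delta_K+\frac Lm\sum_{k=1}^K\frac{\|x_k-y_k\|^2}{\alpha_k^2}\le\frac{2LR^2}m.\tag{27}$$

Hence $\Delta_K\le4LR^2/(mK^2)\le\epsilon/2$. Statement a) follows from (5), since $\eta\Lambda=\epsilon/2$.

To prove c) we estimate the radii. Let $x^\circ$ minimize $\Phi$ on $X_k$. By (26) and strong convexity, $\|x_k-x^\circ\|\le\sqrt{2\delta/\lambda}\le\rho_0$. Consider a radius $\rho$ that was rejected in Step 4). If $x^\circ\notin C$, then $\rho<\|x^\circ-y_k\|$. If $x^\circ\in C$, then (8) gives $\|x^\circ-z\|\le\rho_0$, while $\|z-y_k\|=\rho$. In both cases $\rho\le\|x^\circ-y_k\|+\rho_0$. Therefore

$$\rho_k\le2\|x_k-y_k\|+4\rho_0.$$

Hölder's inequality and (27) give

$$\sum_k\|x_k-y_k\|^{2/3}\le(2R^2)^{1/3}\Big(\sum_k\alpha_k\Big)^{2/3}=O\big((R\Lambda)^{2/3}\big).$$

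Also $K\rho_0^{2/3}=O(R^{2/3})$. Thus $\sum_k\rho_k^{2/3}=O((R\Lambda)^{2/3})$.

By (11), $N\le1+4(\Lambda^2L\rho^2/\epsilon)^{1/3}$, and the radii within one iteration form a geometric sequence. In every run, the sum of $N$ over all sweeps is consequently

$$O\big(\Lambda(K\Lambda+\Lambda^{4/3}\kappa^{1/3})\big).$$

Given the past, a sweep uses $O(m\Lambda N)$ values in expectation. The initializations and gap calculations add $O(mK\Lambda^2)$ values. This proves c). ∎

**(4.5) Corollary:** *Let (1) satisfy the multiplier assumption of Section 2, and let $f$ and all $f-rg_j$ have $L$-Lipschitz gradients. Under the remaining assumptions of Theorem (4.4), a point $x\in X$ with $f(x)\le f^*+\epsilon$ and $g_j(x)\ge-\epsilon$ for all $j$ is found within the bounds b) and c).*

## 5. Lower bounds

Fix $m,L,R,\epsilon$ and let $X=B(0,R)$. A possibly randomized method *has budget* $(N_f,N_g)$ if, for every $n$ and every instance of (2),

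- it requests at most $N_f$ values and $N_g$ gradients, at points of norm at most some $\bar R\ge R$, and
- it returns $x\in X$ such that $F(x)\le\min_XF+\epsilon$ with probability at least $\frac12$.

The numbers $N_f,N_g,\bar R$ are arbitrary but must not depend on $n$. Otherwise gradients could be replaced by difference quotients.

We use chains of random directions, as in [4,17]. The following lemma shows that exact function values do not help to locate these directions.

**(5.1) Lemma:** *Let $Z$ have a fixed number of rows $\zeta_i\in\mathbb R^n$ with independent $\mathcal N(0,1/n)$ entries. A player makes a fixed number of moves. In each move the player chooses a point $x$ with $\|x\|\le\bar R$, sees $Zx$, and may then have some rows disclosed. Choices depend only on what has been seen. For every $\theta>0$, the following event has probability tending to one as $n\to\infty$, uniformly over the strategies: each chosen point $x$ satisfies $|\zeta_i^Tx|\le\theta$ for all rows that were undisclosed when it was chosen.*

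**Proof:** Let $d_l$ be the normalized component of the $l$-th point orthogonal to the earlier points, or zero if there is none. By induction, given everything seen before move $l$, the projections of the undisclosed rows onto the orthogonal complement of the earlier points are independent centred Gaussian vectors with variance $1/n$ in each direction.

Let $Y$ be the sum of $(\zeta_i^Td_l)^2$ over all pairs for which row $i$ is undisclosed before move $l$. Its expectation is at most the number of rows times the number of moves, divided by $n$. Each product in the assertion satisfies $(\zeta_i^Tx)^2\le\bar R^2Y$. Markov's inequality completes the proof. ∎

**(5.2) Theorem:** *Let a method have budget $(N_f,N_g)$, and let $T\ge1$ be an integer. Then*

*a) $N_g\ge m$;*

*b) $N_g\ge mT$ if $2048mT^2<\kappa$;*

*c) $N_f+N_g>mT/16$ if $2048T^3<\kappa$.*

**Proof:** In each case we run the method against a simulated oracle that uses only the information available in Lemma (5.1). We stop the method if it exceeds its budget or radius, and we regard its output as a last move. The lemma is applied conditionally on all randomness other than $Z$.

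We call a run *regular* if the event of the lemma occurs and all singular values of $Z$ lie in $[\frac12,2]$. The probability of a regular run tends to one as $n\to\infty$. We shall see that in a regular run the instance is admissible and the simulated answers are correct.

a) Let $a=R/(2\sqrt m)$, $\theta=a/4$, and $f_j(x)=4\epsilon(1-\zeta_j^Tx/a)$. Values are computed from $Zx$, and a gradient request discloses $\zeta_j$. In a regular run the equations $\zeta_j^Tx=a$ have a solution in $X$, so $\min_XF\le0$. If $N_g<m$, some row stays undisclosed and $F\ge3\epsilon$ at the output. This contradicts the required probability of success.

For b) and c) take $kT$ rows, arranged in $k$ chains of length $T$. Let $a=R/(2\sqrt{kT})$ and $\theta=a/(4T)$. For a chain $\zeta_1,\dots,\zeta_T$ put $\xi_0=a$ and $\xi_i=\zeta_i^Tx$, and define its *links*

$$\frac L{32}\max(0,\nu_i)^2,\qquad\nu_i=\xi_{i-1}-\xi_i-\frac a{2T},\qquad i=1,\dots,T.$$

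Each $f_j$ will be a sum of distinct links. In a regular run it is convex with an $L$-Lipschitz gradient. Moreover $\min_XF=0$, because some point of $X$ makes all $\xi_i$ equal to $a$.

Two further properties hold in a regular run. A link whose two rows were undisclosed when $x$ was chosen has zero value and zero gradient at $x$. If the last row of a chain is undisclosed, then

$$\sum_{i=1}^T\nu_i=a/2-\xi_T\ge a/4.\tag{28}$$

b) Take $k=m$ and let $f_j$ be the sum of the links of chain $j$. Values are computed exactly from $Zx$. A gradient request for $f_j$ discloses the next row of chain $j$, and it is answered from the links whose rows are then disclosed. This answer is correct in a regular run. If $N_g<mT$, the last row of some chain stays undisclosed. By (28) and the Cauchy–Schwarz inequality, the output has

$$F\ge\frac L{32}\cdot\frac{a^2}{16T}=\frac{LR^2}{2048mT^2}>\epsilon.$$

c) Take $k=1$ and assign link $i$ to $f_{j(i)}$, with independent uniform indices $j(i)$. When $i-1$ rows are disclosed, any request for $f_{j(i)}$ discloses row $i$. All requests are answered from the links whose rows are then disclosed. Again this is correct in a regular run.

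Fix $Z$, the random choices of the method, and $j(1),\dots,j(i-1)$. In the simulation, the requests following the disclosure of row $i-1$ form a fixed sequence until $j(i)$ is hit. The probability of a hit within $m/8$ requests is therefore at most $1/8$.

If all rows are disclosed within $mT/16$ requests, at least $T/2$ of them are found this quickly. By Markov's inequality this has probability at most $1/4$. Otherwise, in a regular run, (28) gives some $\nu_i\ge a/(4T)$ at the output, and $F\ge LR^2/(2048T^3)>\epsilon$. If $N_f+N_g\le mT/16$, the probability of success is thus at most $\frac14+o(1)$, a contradiction. ∎

The next statement uses the resisting oracle of Woodworth and Srebro [17].

**(5.3) Theorem:** *Let $m\ge2$, and let $T\ge1$ be an integer with $16T^2<\kappa$. A deterministic method with budget $(N_f,N_g)$ satisfies $N_f+N_g>T\lfloor m/2\rfloor$.*

**Proof:** Suppose not, and divide the requests into $T$ consecutive groups of at most $\lfloor m/2\rfloor$. Let $S_i$ contain the indices not requested in group $i$. After that group, choose a unit vector $\zeta_i$ orthogonal to all earlier $\zeta_l$ and to all points requested so far. For $i=T$, choose it orthogonal to the output as well. With $\xi_0=R/\sqrt T$ and $\xi_i=\zeta_i^Tx$, let

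$$f_j(x)=\frac L8\sum_{i:\,j\in S_i}(\xi_{i-1}-\xi_i)^2.$$

The answers in group $i$ depend only on the terms with index below $i$, so the construction is consistent. All $f_j$ have $L$-Lipschitz gradients and vanish at $\xi_0\sum_i\zeta_i\in X$. At the output we have $\xi_T=0$. Since $|S_i|\ge m/2$,

$$F\ge\frac1m\sum_jf_j\ge\frac L{16}\cdot\frac{\xi_0^2}T=\frac{LR^2}{16T^2}>\epsilon.\qquad∎$$

In all these examples some point of $X$ has $F\le0$, while the output of a failing run has $F>\epsilon$. The bounds therefore hold for (1) as well, with $f=0$, $g_j=-f_j$ and $r=1$.

If Algorithm (3.1) is stopped after twice the bound in Theorem (4.4c), it has a budget in the above sense. Theorems (4.4) and (5.2) now combine as follows. Where no admissible $T$ exists, the corresponding term is $O(m)$ and is covered by (5.2a).

**(5.4) Corollary:** *Let $\kappa\ge1$, and let a gradient cost $P\ge1$ times as much as a function value. The least value of $N_f+PN_g$ over all methods with a budget lies between absolute constant multiples of*

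$$m\kappa^{1/3}+P\,(m+\sqrt{m\kappa})$$

*and of $\Lambda^4$ times this quantity. Algorithm (3.1) attains the upper bound for all $P$ at once.*

## 6. Further comments

The proof of Theorem (4.4) uses only that $U$ in (4) is a compact convex set of probability vectors containing a positive vector. The same bounds therefore hold for minimizing $\max_{u\in U}u^T\mathbf f(x)$ for any known set of this kind. This includes averages and distributionally robust objectives.

Suppose that $F(x)-\min_XF\ge\frac\mu2\operatorname{dist}(x,X^*)^2$ on $X$, where $X^*$ is the solution set and $\mu\in(0,L]$ is known. From a point with error at most $\Delta$, one can run the algorithm on the part of $X$ within distance $\sqrt{2\Delta/\mu}$, with $\epsilon=\Delta/2$. Each halving of the error then costs the amounts in Theorem (4.4) with $\kappa=4L/\mu$.

The results concern evaluations only. One subproblem is solved for each refreshed gradient, and it is an explicit convex program rather than a quadratic one. No numerical tests have been made, and neither the constants nor the powers of $\Lambda$ have been optimized. Convexity is essential in Sections 2 to 4, so nothing is claimed for the nonconvex problems admitted in [15].

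The lower bounds require a large dimension. The example for $N_g\ge m$ also uses gradients of size about $\epsilon\sqrt m/R$. If the gradients are known to be much smaller, fewer than $m$ of them can suffice, cf. [4].
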